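\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal transport between spherical slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alam compared integrals over two slices of a high-dimensional sphere by rotating one slice onto the other. We determine when this is an optimal way of transporting their uniform measures. For great subspheres of equal dimension, we characterize the continuous nondecreasing functions of the distance for which the direct rotation is optimal. The answer depends only on the smallest and largest principal angles. If no principal angle is a right angle, then powers of the Euclidean or geodesic distance have an explicit critical exponent: up to it the rotation gives the unique optimal coupling, and beyond it no continuous map is optimal. We also classify asymptotic optimality, for Euclidean powers $p\ge1$, for the slices of $S^{n-1}(\sqrt n)$ defined by two intersecting affine subspaces of $\ell^2$ of equal finite codimension with no right principal angle.
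\end{abstract}

\maketitle

\section{Introduction}
It has been known since the early kinetic theory of gases that a fixed number of coordinates on the sphere $S^{n-1}(\sqrt n)$ are nearly Gaussian. Sengupta \cite{Sengupta} and Peterson--Sengupta \cite{PS} proved the corresponding statement for slices of this sphere by affine subspaces of finite codimension, under a nondegeneracy assumption. Alam \cite{Alam} removed that assumption for bounded continuous integrands. His method is to move slices onto each other. Two nearby great circles are compared by a rotation, and a non-great circle is reached by scaling and translating. (As in that paper, a circle may have any dimension.)

Such a comparison is a coupling, so it bounds a transport cost from above. We ask whether the bound is exact: \emph{is rotating one slice onto another the cheapest way of moving its mass?}

For the squared Euclidean distance the answer is yes, by the classical results of Dowson--Landau \cite{DL} and Gelbrich \cite{Gelbrich}. Few multidimensional problems have been solved explicitly for other costs. Puccetti and R\"uschendorf \cite{PR} construct classes of examples for the distance cost, and Britos and Bourel \cite{BB} study rotations of finite planar configurations for norm costs. Takatsu \cite{Takatsu} finds a map between two coaxial spherical annuli that is optimal for every power $p\geq 1$ of the geodesic distance. Ta\c{s}kesen \cite{Taskesen} gives a sufficient condition for a group element to be optimal, for absolutely continuous measures and twisted costs, and verifies it in quadratic examples. Slices are singular measures, for which even quadratic optimal couplings need not be maps \cite{GM}. Rotations also provide upper bounds in the study of geodesic random walks \cite{SS}. We know of no earlier necessary and sufficient condition for the rotation between two slices to be optimal.

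\subsection{Notation and definitions}
Let $E,F\subseteq\R^n$ be subspaces of the same dimension $d\ge2$. Their unit spheres are $S_E,S_F$, with uniform probability measures $\bs_E,\bs_F$, and $P_E$ denotes the orthogonal projection onto $E$. The singular value decomposition gives orthonormal bases $(e_i)$ of $E$ and $(f_i)$ of $F$ such that
\[
\ip{e_i}{f_j}=\delta_{ij}\cos\theta_i,\qquad 0\le\theta_1\le\dots\le\theta_d\le\pi/2 .
\]
The $\theta_i$ are the \emph{principal angles}. Throughout, we put
\[
a=\cos\theta_1,\qquad b=\cos\theta_d .
\]
The \emph{direct rotation} \cite{DK} is the isometry $R\colon E\to F$ with $Re_i=f_i$. We call the pair $E,F$ \emph{acute} if $b>0$. In that case $R$ does not depend on the choice of bases, because
\begin{equation}\label{polar}
RP_E=P_F\,(P_EP_FP_E+I-P_E)^{-1/2}P_E .
\end{equation}

Given a cost $c$ and two probability measures, a coupling is \emph{optimal} if it minimizes the integral of $c$ among all couplings. A map pushing the first measure to the second is optimal if the coupling carried by its graph is. For $p\ge1$, $W_p$ is the $p$th root of the minimal cost for $|x-y|^p$. A set is \emph{cyclically monotone} if permuting the second entries of finitely many of its points never lowers their total cost. We use the following form of \cite[Theorem 5.10]{Villani}: for a continuous cost that is bounded below and has finite minimal total cost, a coupling is optimal if and only if its support is cyclically monotone.

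\subsection{Description of key results}
Our starting point is the following statement, taken from \cite[Theorem 3.2 and Claim 3.3]{Alam}.

\begin{theorem}[Alam]\label{alam}
Let $N$ be hyperfinite and $\gamma\in\mathbb N$. Consider two families of $\gamma$ vectors of finite norm in ${}^*\R^N$, with corresponding vectors infinitely close. Suppose that no vector is infinitely close to the span of the others in its family. Then an internal orthogonal map carries the great circle of $S^{N-1}(\sqrt N)$ orthogonal to the first family onto the one orthogonal to the second, and moves Loeb-almost every point infinitesimally.
\end{theorem}

Alam's construction involves a choice of basis. If principal vectors are chosen, it gives the direct rotation. Our arguments are standard, and they proceed in three steps.

\begin{enumerate}[(i)]
\item In Section 2, we treat all costs $h(\ip xy)$ on $S_E\times S_F$ with $h$ continuous and nonincreasing. If $a=b$, then $R$ is always optimal. If $a>b$, it is optimal exactly when $h$ is, on $(b,a]$, a concave function of
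\begin{equation}\label{H}
H(t)=\int_t^a (a-s)^{\frac{b}{a-b}}(s-b)^{-\frac{a}{a-b}}\,ds .
\end{equation}
This is Theorem \ref{general}.

\item In Section 3, we take an acute pair and the cost $|x-y|^p$. The critical exponent is
\begin{equation}\label{pstar}
p_*=\frac{2}{\bigl(\sqrt{a(1-b)}-\sqrt{b(1-a)}\,\bigr)^2}\in(2,\infty].
\end{equation}
For $p\le p_*$ the rotation gives the unique optimal coupling, and for $p>p_*$ \emph{no continuous map is optimal}. The geodesic distance has the same dichotomy (Theorem \ref{power}). If the slices meet, both critical exponents equal $1/\sin^2(\theta_d/2)$. For instance, for two great circles of $S^2$ crossing at $60^\circ$, the rotation is optimal exactly for $p\le4$.

\item In Section 4, we consider the slices defined by two intersecting affine subspaces of $\ell^2$ of equal finite codimension with no right principal angle. We determine all $p\geq1$ for which rotating, scaling and translating is asymptotically optimal (Theorem \ref{affine}). A lower critical exponent now appears. For two hyperplanes at an acute angle $\theta$, outside one symmetric position, the condition is $|1-2/p|\le\cos\theta$.
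\end{enumerate}

We do not describe the optimal couplings beyond the critical exponent, and we do not decide whether a discontinuous map can be optimal there.

\section{Transporting great circles for a general cost}
In this section, $h\colon[-1,1]\to\R$ is continuous and nonincreasing, and the cost on $S_E\times S_F$ is $h(\ip xy)$. This covers every continuous nondecreasing function of the distance.

Use the bases $(e_i)$ and $(f_i)$ to identify both spheres with $S^{d-1}$. Then $R$ becomes the identity, both measures become the uniform measure $\bs$, and the cost becomes
\[
c(x,y)=h(\ip{Cx}{y}),\qquad C=\operatorname{diag}(\cos\theta_1,\dots,\cos\theta_d).
\]
With $t(x)=\ip{Cx}{x}\in[b,a]$, we have
\begin{equation}\label{average}
\ip{Cx}{y}=\frac{t(x)+t(y)}2-\frac12\ip{C(x-y)}{x-y}.
\end{equation}
We begin with a familiar observation about symmetric costs.

\begin{lemma}\label{twopoint}
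The map $R$ is optimal if and only if
\begin{equation}\label{two}
2c(x,y)\ge c(x,x)+c(y,y)\qquad\text{for all }x,y\in S^{d-1}.
\end{equation}
If the inequality is strict for $x\ne y$, then $R$ gives the only optimal coupling.
\end{lemma}

\begin{proof}
Necessity is cyclic monotonicity for the points $(x,x)$ and $(y,y)$. For the other assertions, integrate \eqref{two} against an arbitrary coupling.
\end{proof}

\subsection{Reduction to a quarter circle}
Assume in this subsection that $a>b$. For $\alpha,\beta\in[0,\pi/2]$, put $x(\alpha)=e_1\cos\alpha+e_d\sin\alpha$ and
\[
z(\alpha,\beta)=\ip{Cx(\alpha)}{x(\beta)}=a\cos\alpha\cos\beta+b\sin\alpha\sin\beta .
\]
The function $z(\alpha,\alpha)$ decreases strictly from $a$ to $b$.

\begin{lemma}\label{reduction}
If $t(x)=z(\alpha,\alpha)$ and $t(y)=z(\beta,\beta)$, then $\ip{Cx}{y}\le z(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Write $\cos\theta_i=\lambda_ia+(1-\lambda_i)b$ with $\lambda_i\in[0,1]$. The hypothesis says that $\sum\lambda_ix_i^2=\cos^2\alpha$ and $\sum\lambda_iy_i^2=\cos^2\beta$. Apply the Cauchy--Schwarz inequality to both sums in
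\[
\ip{Cx}{y}=a\sum\lambda_ix_iy_i+b\sum(1-\lambda_i)x_iy_i.\qedhere
\]
\end{proof}

Since $a/(a-b)\ge1$, the function $H$ in \eqref{H} is a decreasing homeomorphism of $(b,a]$ onto $[0,\infty)$. Writing $\Pi(t)=(a-t)(t-b)$, we have on $(b,a)$
\begin{equation}\label{ode}
H'(t)<0,\qquad \frac{H''(t)}{H'(t)}=-\frac{a+b-t}{\Pi(t)} .
\end{equation}
The following identity is the reason for this choice of $H$.

\begin{lemma}\label{identity}
Wherever $b<z(\alpha,\beta)<a$, we have
\[
\partial_\alpha\partial_\beta\,H(z)=\frac{ab(a+b)\,H'(z)}{\Pi(z)}\,\bigl(1-\cos(\alpha-\beta)\bigr).
\]
\end{lemma}

\begin{proof}
Let $w=z_{\alpha\beta}=a\sin\alpha\sin\beta+b\cos\alpha\cos\beta$. Expanding gives
\begin{equation}\label{zw}
z_\alpha z_\beta=zw-ab,\qquad z+w=(a+b)\cos(\alpha-\beta).
\end{equation}
Put $w_0=a+b-z$, so that $\Pi(z)=zw_0-ab$. By \eqref{ode},
\begin{align*}
H'(z)w+H''(z)(zw-ab)
&=\frac{H'(z)}{\Pi(z)}\bigl[w(zw_0-ab)-w_0(zw-ab)\bigr]\\
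&=\frac{H'(z)}{\Pi(z)}\,ab\,(w_0-w).
\end{align*}
Finally, $w_0-w=(a+b)(1-\cos(\alpha-\beta))$.
\end{proof}

If $b<z<a$ on the square $[\alpha,\beta]^2$, then
\begin{equation}\label{square}
H(z(\alpha,\alpha))+H(z(\beta,\beta))-2H(z(\alpha,\beta))=\iint_{[\alpha,\beta]^2}\partial_1\partial_2(H\circ z).
\end{equation}
Let $\Phi=h\circ H^{-1}$, a continuous nondecreasing function on $[0,\infty)$. The next lemma is stated in the local form needed in Section 3.

\begin{lemma}\label{local}
Let $\zeta\in(b,a]$, and suppose that $\Phi$ is concave on $[H(\zeta),\infty)$. Then the inequality in \eqref{two} holds whenever $t(x),t(y)\le\zeta$. It is strict if, in addition, $x\ne y$, $b>0$ and $h$ is strictly decreasing.
\end{lemma}

\begin{proof}
If $t(x)=t(y)$, both assertions follow from \eqref{average}. Otherwise we may assume that $t(x)>t(y)$, so that $\alpha<\beta$ in Lemma \ref{reduction}. If $z(\alpha,\beta)\le t(y)$, then $c(x,y)\ge h(t(y))\ge h(t(x))$, and both assertions follow again.

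Suppose that $z(\alpha,\beta)>t(y)$. Since $z(\alpha,\pi/2)\le b$, we have $\beta<\pi/2$, and hence $t(y)>b$. The function $z$ is concave in each variable on $[0,\pi/2]^2$. Its minimum over $[\alpha,\beta]^2$ is therefore attained at a corner, and equals $t(y)$. By \eqref{average}, $z\le t(x)$ on this square, and $z<a$ except at $(0,0)$. Thus \eqref{square} applies; if $\alpha=0$, use $[\epsilon,\beta]^2$ and monotone convergence. Lemma \ref{identity} gives
\[
H(z(\alpha,\beta))\ge\tfrac12\bigl[H(t(x))+H(t(y))\bigr],
\]
strictly if $b>0$. Using Lemma \ref{reduction}, then monotonicity and concavity of $\Phi$, we obtain
\[
c(x,y)\ge\Phi\bigl(H(z(\alpha,\beta))\bigr)\ge\Phi\Bigl(\frac{H(t(x))+H(t(y))}2\Bigr)\ge\frac{c(x,x)+c(y,y)}2 .
\]
The middle inequality is strict under the additional assumptions.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{general}
Let $h\colon[-1,1]\to\R$ be continuous and nonincreasing, and consider the cost $h(\ip xy)$ between $\bs_E$ and $\bs_F$.
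\begin{enumerate}[(i)]
\item If $a=b$, then $R$ is optimal.
\item If $a>b$, then $R$ is optimal if and only if $h\circ H^{-1}$ is concave on $[0,\infty)$.
\end{enumerate}
If $R$ is optimal, $b>0$ and $h$ is strictly decreasing, then there is no other optimal coupling.
\end{theorem}

\begin{proof}
When $a=b$, the function $t$ is constant, and \eqref{average} and Lemma \ref{twopoint} give (i) with its uniqueness statement. When $a>b$ and $\Phi$ is concave, optimality and uniqueness follow from Lemma \ref{local} with $\zeta=a$.

Suppose now that $a>b$ and $R$ is optimal. The map $\alpha\mapsto H(z(\alpha,\alpha))$ is an increasing diffeomorphism of $(0,\pi/2)$ onto $(0,\infty)$. Fix a compact interval $J\subset(0,\infty)$. For $s\in J$ and small $\delta>0$, let $\alpha<\beta$ be the preimages of $s-\delta$ and $s+\delta$. Uniformly in $s$, we have $\beta-\alpha=O(\delta)$, and the integrand in \eqref{square} is $O(\delta^2)$ by Lemma \ref{identity}. Hence $H(z(\alpha,\beta))\le s+M\delta^4$, with $M$ depending only on $a,b,J$. Applying \eqref{two} to $x(\alpha)$ and $x(\beta)$ gives
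\[
2\Phi(s+M\delta^4)\ge\Phi(s-\delta)+\Phi(s+\delta)\qquad(s\in J).
\]
On a slightly smaller interval, the same inequality holds for the convolution of $\Phi$ with a narrow nonnegative mollifier. Taylor expansion in $\delta$ shows that this convolution has nonpositive second derivative. Shrinking the mollifier and varying $J$, we find that $\Phi$ is concave on $(0,\infty)$. By continuity, it is concave on $[0,\infty)$.
\end{proof}

If $h$ is $C^2$ on $(b,a)$, then \eqref{ode} gives $\Phi''(H(t))H'(t)^2=\Delta(t)/\Pi(t)$, where
\begin{equation}\label{Delta}
\Delta(t)=(a-t)(t-b)\,h''(t)+(a+b-t)\,h'(t).
\end{equation}
The condition in (ii) then reads $\Delta\le0$ on $(b,a)$.

The concave case of the theorem, for which \eqref{average} already suffices, gives the exact modulus of continuity of integration over great circles.

\begin{corollary}\label{funk}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$. Taking the supremum over all $f$ on $S^{n-1}$ with $|f(x)-f(y)|\le\omega(|x-y|)$, we have
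\[
\sup_f\Bigl(\int f\,d\bs_E-\int f\,d\bs_F\Bigr)=\int_{S^{d-1}}\omega\Bigl(2\Bigl(\sum_i x_i^2\sin^2\frac{\theta_i}2\Bigr)^{1/2}\Bigr)d\bs(x).
\]
\end{corollary}

\begin{proof}
The function $h(t)=\omega(\sqrt{2-2t})$ is concave and decreasing, so \eqref{average} implies \eqref{two}. The right side is the cost of $R$. The left side is the minimal cost, by Kantorovich--Rubinstein duality for the metric $\omega(|x-y|)$; see \cite[Chapter 5]{Villani}.
\end{proof}

\section{A critical exponent and the loss of continuity}
In this section, we show that when the rotation fails for a power cost, every continuous map fails with it. The key steps are as follows:
\begin{enumerate}[(i)]
\item Symmetry forces a continuous optimal map to preserve the quarter circle of Section 2.
\item Lemma \ref{local} forces it to be the identity on the open cap around $e_d$ that extends to the first sign change of $\Delta$.
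\item Just outside that cap, preservation of measure contradicts cyclic monotonicity.
\end{enumerate}

\subsection{Ruling out continuous maps}

\begin{proposition}\label{nocont}
Let $0<b<a$, and let $h$ be continuous, strictly decreasing, and smooth on $(b,a)$. Suppose that there is $\zeta\in(b,a)$ such that $\Delta\le0$ on $(b,\zeta]$, $\Delta(\zeta)=0$ and $\Delta'(\zeta)>0$. Then no continuous map from $S_E$ to $S_F$ is optimal.
\end{proposition}

\begin{proof}
Suppose that $T\colon S^{d-1}\to S^{d-1}$ is continuous, preserves $\bs$, and is optimal for $c$. Let $s_i$ change the sign of the $i$th coordinate. The problem is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(s_ix,s_iy)$. Average the coupling given by $T$ over the finite group generated by these maps. The result is an optimal coupling whose support $\Gamma$ is invariant under the group and contains the graph of $T$. For $(x,y),(x',y')\in\Gamma$, we have
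\begin{equation}\label{mono}
c(x,y)+c(x',y')\le c(x,y')+c(x',y).
\end{equation}

Taking $(x',y')=(s_ix,s_iy)$ gives $c(x,y)\le c(x,s_iy)$. Since $h$ is strictly decreasing and $\cos\theta_i>0$, this means $x_iy_i\ge0$. Thus $x_i(Tx)_i\ge0$ for all $x$ and $i$. A point with $x_i=0$ can be approached with either sign of $x_i$, so it satisfies $(Tx)_i=0$. Consequently $Te_d=e_d$, and $T$ maps the arc $\{x(\alpha):0\le\alpha\le\pi/2\}$ into itself.

Let $U$ be the connected component of $e_d$ in the open set $\{t<\zeta\}$. If $x$ and $Tx$ both lie in $U$, then \eqref{mono} for $(x,Tx)$ and $(Tx,x)$ gives
\[
2c(x,Tx)\le c(x,x)+c(Tx,Tx),
\]
and Lemma \ref{local} forces $Tx=x$. By continuity, the set of fixed points in $U$ is therefore open. It is also relatively closed and contains $e_d$, so $T$ is the identity on $U$. The set $T^{-1}(U)$ contains $U$ and has the same measure. Hence the open set $T^{-1}(U)\cap\{t>\zeta\}$ is null, and so it is empty.

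Define $r\in(0,\pi/2)$ by $z(r,r)=\zeta$. Then $x(s)\in U$ for $r<s\le\pi/2$, and $Tx(s)=x(s)$ for $r\le s\le\pi/2$. For $\alpha<r$, the previous paragraph shows that $Tx(\alpha)=x(\beta)$ with $\beta\le r$. By continuity, $\beta\to r$ as $\alpha\to r$.

Let $g=h\circ z$. The mixed derivative $g_{12}$ is symmetric and smooth near $(r,r)$, and \eqref{zw} gives $g_{12}(s,s)=\Delta(z(s,s))$. This function of $s$ vanishes at $r$ and has a negative derivative there. By symmetry, there is $\kappa>0$ such that
\[
g_{12}(r-u,r-v)=\kappa(u+v)+O(u^2+v^2).
\]
Fix $\alpha<r$ so close to $r$ that $g_{12}>0$ on $[\alpha,r]\times[\beta,r]$, except at $(r,r)$. For $s\geq r$ near $r$, apply \eqref{mono} to $(x(\alpha),x(\beta))$ and $(x(s),x(s))$. This gives
\[
I(s):=\int_\alpha^s\!\!\int_\beta^s g_{12}(u,v)\,dv\,du\le0 .
\]
If $\beta<r$, then $I(r)>0$. If $\beta=r$, then $I(r)=0$ and $I'(r)=\int_\alpha^r g_{12}(u,r)\,du>0$. Both cases are impossible.
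\end{proof}

\subsection{Powers of the distance}
For $b<t<a$, define
\begin{align*}
\Psi_{\mathrm{euc}}(t)&=\frac2{a-b}\Bigl[\frac{b(1-a)}{a-t}+\frac{a(1-b)}{t-b}\Bigr],\\
\Psi_{\mathrm{geo}}(t)&=1+\frac{\arccos t}{(a-b)\sqrt{1-t^2}}\Bigl[\frac{b(1-a^2)}{a-t}+\frac{a(1-b^2)}{t-b}\Bigr].
\end{align*}

\begin{theorem}\label{power}
Let $E,F$ be an acute pair and let $p>0$. Take the cost to be either $|x-y|^p$ or $(\arccos\ip xy)^p$. Let $p_*$ be the infimum over $(b,a)$ of $\Psi_{\mathrm{euc}}$ or $\Psi_{\mathrm{geo}}$ respectively, with $p_*=\infty$ if $a=b$. The following are equivalent:
\begin{enumerate}[(i)]
\item $p\le p_*$.
\item The direct rotation gives the unique optimal coupling of $\bs_E$ and $\bs_F$.
\item Some continuous map from $S_E$ to $S_F$ is optimal.
\end{enumerate}
In the Euclidean case, $p_*$ is given by \eqref{pstar}. If $E\cap F\neq\{0\}$, then $p_*=1/\sin^2(\theta_d/2)$ in both cases.
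\end{theorem}

\begin{proof}
The case $a=b$ is covered by Theorem \ref{general}, so let $a>b$. For $h(t)=(2-2t)^{p/2}$, we have $h''/h'=-(p-2)/(2-2t)$, and \eqref{Delta} becomes
\[
\Delta=\frac{-h'\,\Pi}{2(1-t)}\Bigl[p-\frac{2(a+b-ab-t)}{\Pi}\Bigr].
\]
For $h=\rho^p$ with $\rho=\arccos t$, we have $h''/h'=-\bigl((p-1)/\rho-\cot\rho\bigr)/\sin\rho$, and
\[
\Delta=\frac{-h'\,\Pi}{\rho\sin\rho}\Bigl[p-1-\frac{\rho}{\sin\rho}\cdot\frac{a+b-(1+ab)t}{\Pi}\Bigr].
\]
By partial fractions, in each case $\Delta$ is a smooth positive multiple of $p-\Psi$, where $\Psi$ is the corresponding function above. Thus (i) implies (ii) by Theorem \ref{general}. Clearly (ii) implies (iii).

Both functions $\Psi$ tend to infinity as $t\downarrow b$, and both are convex. For $\Psi_{\mathrm{euc}}$ this is clear. For $\Psi_{\mathrm{geo}}$, use
\[
\frac{\arccos t}{\sqrt{1-t^2}}=\int_0^\infty\frac{ds}{t+\cosh s}
\]
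and the fact that sums, integrals and products of log-convex functions are log-convex. Now let $p>p_*$, and let $\zeta$ be the smallest solution of $\Psi(\zeta)=p$. Then $\Psi>p$ on $(b,\zeta)$ and $\Psi<p$ somewhere to the right of $\zeta$, so convexity gives $\Psi'(\zeta)<0$. Proposition \ref{nocont} applies, and (iii) fails.

It remains to compute $p_*$. Put $u=a(1-b)$ and $v=b(1-a)$, so that $u-v=a-b$. Minimizing $\Psi_{\mathrm{euc}}$ gives
\[
\inf\Psi_{\mathrm{euc}}=\frac{2(\sqrt u+\sqrt v)^2}{(a-b)^2}=\frac2{(\sqrt u-\sqrt v)^2}.
\]
If $E\cap F\ne\{0\}$, then $a=1$. Both functions $\Psi$ then decrease to $2/(1-b)=1/\sin^2(\theta_d/2)$ as $t\uparrow1$.
\end{proof}

\begin{remark}
For an acute pair and $1\le p\le p_*$, we obtain the Euclidean Wasserstein distance explicitly:
\[
W_p(\bs_E,\bs_F)^p=2^p\int_{S^{d-1}}\Bigl(\sum_i x_i^2\sin^2\frac{\theta_i}2\Bigr)^{p/2}d\bs(x).
\]
For every finite $p>p_*$, the left side is strictly smaller than the right. At $p=\infty$ the rotation is optimal again, because its largest displacement $\sqrt{2-2b}$ is the distance from $e_d$ to $S_F$.
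\end{remark}

\section{Transporting non-great circles}
In this section, we work with the slices studied in \cite{Alam,PS}. Let $A\ne A'$ be closed affine subspaces of $\ell^2$ of the same finite codimension $\gamma$, with $A\cap A'\ne\emptyset$. Let $E,F$ be their direction spaces, and let $m,m'$ be their points nearest the origin. Put
\[
V=E^\perp+F^\perp,\qquad E_0=E\cap V,\qquad F_0=F\cap V .
\]
Then $V$ is finite-dimensional, $V^\perp=E\cap F$, $E=V^\perp\oplus E_0$ and $F=V^\perp\oplus F_0$. The spaces $E_0,F_0$ meet only at $0$ and have the same dimension $j\ge1$. We assume that their principal angles satisfy
\[
0<\theta_1\le\dots\le\theta_j=\theta<\pi/2 .
\]
Extend the direct rotation $R\colon E_0\to F_0$ by the identity on $V^\perp$, and define $L\colon A\to A'$ by $L(m+x)=m'+Rx$.

View $\R^n$ as the span of the first $n$ coordinate vectors. For large $n$, the slice $S^{n-1}(\sqrt n)\cap A$ is a sphere with center $m_n$ and radius $r_n=(n-|m_n|^2)^{1/2}$. Denote its uniform measure by $\bs_n$, and use primes for the objects associated with $A'$. If $R_n$ is the direct rotation from $E\cap\R^n$ to $F\cap\R^n$, then
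\[
L_n(m_n+x)=m_n'+\frac{r_n'}{r_n}R_nx
\]
pushes $\bs_n$ to $\bs_n'$. We call $(L_n)$ \emph{asymptotically $p$-optimal} if
\[
\Bigl(\int|x-L_nx|^p\,d\bs_n\Bigr)^{1/p}-W_p(\bs_n,\bs_n')\longrightarrow0 .
\]
Distances here involve all $n$ coordinates and are not normalized. We first pass to a Gaussian problem on $V$.

\begin{proposition}\label{limit}
Let $G$ be a standard Gaussian vector in $E_0$, and let $\mu,\mu'$ be the laws of $m+G$ and $m'+RG$. For $p\ge1$,
\[
W_p(\bs_n,\bs_n')\to W_p(\mu,\mu'),\qquad \int|x-L_nx|^p\,d\bs_n\to\int|x-Lx|^p\,d\mu .
\]
\end{proposition}

\begin{proof}
We use the spaces $V_n$ and isometries $J_n$ of Lemma \ref{truncation}. Let $\chi_n$ be independent of $G$ and chi-square with $n-\gamma-j$ degrees of freedom. The projection of $\bs_n$ to $V_n$ is the law of
\[
X_n=m_n+\lambda_nJ_nG,\qquad\lambda_n=\frac{r_n}{\sqrt{|G|^2+\chi_n}} .
\]
We have $\lambda_n\to1$ in probability, and $\mathbb E\lambda_n^s\le r_n^s\,\mathbb E\chi_n^{-s/2}\to1$ for every $s>0$. Hence $X_n\to m+G$ in every $L^s$. In the same way, the projection of $\bs_n'$ is the law of a vector $X_n'$ that tends to $m'+RG$ in every $L^s$.

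Projection does not increase $W_p$, so $\liminf W_p(\bs_n,\bs_n')\ge W_p(\mu,\mu')$. For the reverse bound, couple $X_n$ and $X_n'$ optimally, and let $\Omega$ be independent and uniform on the unit sphere of $\R^n\ominus V_n$. Then
\[
X_n+\sqrt{n-|X_n|^2}\,\Omega\qquad\text{and}\qquad X_n'+\sqrt{n-|X_n'|^2}\,\Omega
\]
have laws $\bs_n$ and $\bs_n'$. Their distance is at most $|X_n-X_n'|+(|X_n|^2+|X_n'|^2)/\sqrt n$. This proves the first limit.

Since $R_n$ is the identity on $\R^n\ominus V_n$,
\[
L_n(m_n+x)-(m_n+x)=m_n'-m_n+(R_n-I)P_{V_n}x+\Bigl(\frac{r_n'}{r_n}-1\Bigr)R_nx .
\]
On the slice, the last term has norm $|r_n'-r_n|\to0$, and $P_{V_n}x$ has the law of $\lambda_nJ_nG$. The second limit follows.
\end{proof}

\begin{theorem}\label{affine}
Under the assumptions of this section, $(L_n)$ is asymptotically $2$-optimal. For $p\ge1$ with $p\ne2$, it is asymptotically $p$-optimal if and only if at least one of the following holds:
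\begin{enumerate}[(i)]
\item $L$ has a fixed point, and $p\le1/\sin^2(\theta/2)$.
\item $j=1$, and $1/\cos^2(\theta/2)\le p\le1/\sin^2(\theta/2)$.
\end{enumerate}
The same statements describe when $L$ is optimal between $\mu$ and $\mu'$ for the cost $|x-y|^p$.
\end{theorem}

\begin{proof}
By Proposition \ref{limit}, it suffices to study $L$. Let $(e_i),(f_i)$ be principal bases of $E_0,F_0$. The vectors $(e_i+f_i)/2$ and $(f_i-e_i)/2$ form an orthogonal basis of $E_0+F_0$, with squared norms
\[
k_i=\cos^2(\theta_i/2),\qquad l_i=\sin^2(\theta_i/2).
\]
Because $A$ and $A'$ meet, $m'-m\in(E+F)\cap V=E_0+F_0$. Write
\[
m'-m=\sum_i\Bigl(\tau_i\,\frac{e_i+f_i}2+\nu_i\,(f_i-e_i)\Bigr).
\]
Parametrize the supports of $\mu$ and $\mu'$ by $m+\sum(x_i-\nu_i)e_i$ and $m'+\sum(y_i-\nu_i)f_i$. Both measures become the same Gaussian measure of full support on $\R^j$, the map $L$ becomes the identity, and the squared distance becomes
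\[
D(x,y)=\sum_i\bigl[k_i(y_i-x_i+\tau_i)^2+l_i(x_i+y_i)^2\bigr].
\]
In particular, $L$ has a fixed point exactly when $\tau=0$. We must decide when the diagonal is cyclically monotone for $c=D^{p/2}$. For $p=2$ it always is, since $D$ differs from $\sum(x_i-y_i)^2\cos\theta_i$ by a function of $x$ plus a function of $y$. Assume from now on that $p\neq2$.

In one variable, with $D=k(y-x+\tau)^2+l(x+y)^2$ and $k+l=1$, differentiation gives
\begin{equation}\label{mixed}
\partial_x\partial_yD^{p/2}=pD^{p/2-2}\bigl[(pl-1)\,l\,(x+y)^2+(1-pk)\,k\,(y-x+\tau)^2\bigr]
\end{equation}
wherever $D>0$. If the diagonal is cyclically monotone, then \eqref{mixed} is nonpositive at diagonal points with $D>0$, as one sees by exchanging two nearby points.

\emph{Case 1: $\tau=0$.} Restrict $x$ and $y$ to the $j$th coordinate axis. Then \eqref{mixed} at $x=y\ne0$ shows that $pl_j\le1$ is necessary. Conversely, suppose that $pl_j\le1$. Add a common orthogonal direction to $E_0$ and $F_0$. The resulting pair has $a=1$ and critical exponent $1/l_j$. By Theorem \ref{power}, inequality \eqref{two} holds for the points
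\[
\bigl(\sqrt{1-\epsilon^2|x|^2},\,\epsilon x\bigr)\qquad\text{and}\qquad\bigl(\sqrt{1-\epsilon^2|y|^2},\,\epsilon y\bigr).
\]
The squared distance between the corresponding points of the two slices is $\epsilon^2D(x,y)+O(\epsilon^4)$. Dividing by $\epsilon^p$ and letting $\epsilon\to0$ gives $2c(x,y)\ge c(x,x)+c(y,y)$ on $\R^j$. Integrating this inequality shows that $L$ is optimal.

\emph{Case 2: $\tau\ne0$ and $j=1$.} Evaluating \eqref{mixed} at $x=y=0$, and at $x=y\to\infty$, shows that $pk\ge1$ and $pl\le1$ are necessary. Under these conditions, \eqref{mixed} is nonpositive everywhere except at the single point where $D=0$. Integrating over rectangles, and using subdivision and continuity at that point, we get
\[
c(x,y)+c(x',y')\le c(x,y')+c(x',y)\qquad(x\le x',\ y\le y').
\]
Thus removing an inversion from a permutation never raises its cost, and the diagonal is cyclically monotone.

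\emph{Case 3: $\tau\ne0$ and $j\ge2$.} Put
\[
g(x)=D(x,x)=\sum k_i\tau_i^2+4\sum l_ix_i^2>0,\qquad\ell(x)=\sum k_i\tau_ix_i .
\]
Suppose that the diagonal is cyclically monotone. For successive points $x^{(1)},\dots,x^{(M+1)}=x^{(1)}$ on a smooth closed curve, we then have
\[
\sum_s\bigl[c(x^{(s)},x^{(s+1)})-c(x^{(s)},x^{(s)})\bigr]\ge0 .
\]
As the mesh tends to zero, this sum tends to the integral of the form
\[
\sum_i\partial_{y_i}c(x,x)\,dx_i=\tfrac12\,d(g^{p/2})+p\,g^{p/2-1}\,d\ell .
\]
Reversing the curve shows that the integral is zero, so the form is closed. Since $p\ne2$, this says that $dg\wedge d\ell=0$ everywhere. But $d\ell\ne0$, and $\nabla g$ takes every value in $\R^j$ with $j\ge2$. This is a contradiction, so $L$ is not optimal in this case.
\end{proof}

\begin{remark}
Consider the hyperplanes $\ip xu=\eta$ and $\ip x{u'}=\eta'$, where $u,u'$ are unit vectors at an angle $\theta\in(0,\pi/2)$. Here $j=1$ and $e_1+f_1$ is parallel to $u-u'$, so $L$ has a fixed point exactly when $\eta'=-\eta$. In every other position, the admissible exponents form the interval $|1-2/p|\le\cos\theta$, whose endpoints are H\"older conjugates. In particular, $p=1$ is admissible for two great circles, but not after an arbitrarily small translation of one hyperplane along its normal. The same interval occurs in the $p$-ellipticity condition of Carbonaro and Dragi\v{c}evi\'c \cite{CD} for the matrix $e^{i\theta}I$.
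\end{remark}

\appendix
\section{Convergence of truncated subspaces}
We keep the notation of Section 4, and let $\pi_n$ be the orthogonal projection of $\ell^2$ onto $\R^n$. The following lemma is a variant of the facts on truncations in the appendices of \cite{Alam}.

\begin{lemma}\label{truncation}
Put $V_n=\pi_nV$, $E_{0,n}=E\cap V_n$ and $F_{0,n}=F\cap V_n$. For large $n$, the spaces $E_{0,n},F_{0,n}$ form an acute pair of dimension $j$, and
\[
E\cap\R^n=(\R^n\ominus V_n)\oplus E_{0,n},\qquad F\cap\R^n=(\R^n\ominus V_n)\oplus F_{0,n}.
\]
The centers $m_n,m_n'$ lie in $V_n$ and tend to $m,m'$. There are linear isometries $J_n\colon E_0\to E_{0,n}$ such that $J_n\to I$ and $R_nJ_n\to R$ on $E_0$.
\end{lemma}

\begin{proof}
Let $W\subset\ell^2$ be finite-dimensional. The truncations of an orthonormal basis of $W$ converge to that basis, so their Gram matrix tends to the identity. Hence $\dim\pi_nW=\dim W$ for large $n$, and $P_{\pi_nW}\to P_W$ in norm. Apply this to $E^\perp$, $F^\perp$ and $V$.

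Since $E\cap\R^n=\R^n\ominus\pi_n(E^\perp)$ and $\pi_n(E^\perp)\subseteq V_n$, we obtain the stated decomposition, and
\[
P_{E_{0,n}}=P_{V_n}-P_{\pi_n(E^\perp)}\longrightarrow P_V-P_{E^\perp}=P_{E_0}.
\]
The same holds for $F$. This gives the dimensions and the acuteness. The map $R_n$ is therefore the identity on $\R^n\ominus V_n$ and the direct rotation on $E_{0,n}$. Take $J_n$ to be the direct rotation from $E_0$ to $E_{0,n}$. Both limits follow from the norm continuity of \eqref{polar} at acute pairs.

Finally, write $A=\{x:\ip x{u^{(i)}}=\eta_i,\ i\le\gamma\}$ with orthonormal $u^{(i)}$, and let $M_n\to I$ be the Gram matrix of the vectors $\pi_nu^{(i)}$. Then $m_n=\sum_i(M_n^{-1}\eta)_i\,\pi_nu^{(i)}$ lies in $V_n$ and tends to $m$. The argument for $m_n'$ is identical.
\end{proof}

\end{document}
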